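# Joint Convexity of Spectral Regularizers under a Trace Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral regularization learns several tasks together with a positive definite structure matrix $D$ of trace at most one, through the penalty $w^\top f(D)w$. Argyriou, Micchelli, Pontil and Ying showed that, without the trace constraint, this penalty is jointly convex in dimension $d$ exactly when $1/f$ is matrix concave of order $d$. We strengthen this theorem and solve the corresponding constrained problem. For $d\ge2$, convexity of a single sublevel set already forces joint convexity. Under the constraint, matrix concavity of order $d$ is not necessary in any fixed dimension $d\geq 2$, and $f$ need not even be differentiable. Nevertheless, the constrained penalty is convex in every dimension if and only if $1/f$ is matrix concave on $(0,1)$. The admissible functions in dimension $d$ approach matrix concavity at a rate exponential in $\sqrt d$, and we find the exact constant in the exponent.

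## 1 Introduction

Many methods for multi-task learning describe what the tasks have in common by a positive definite matrix, which is estimated along with the task parameters, see [2, 3, 8, 16]. The scale of this matrix has to be controlled, usually by a bound on its trace. It is important to know when the resulting problem is convex, since local optimization methods then find the best structure.

For the penalty $w^\top f(D)w$, Argyriou, Micchelli, Pontil and Ying [3, Thm. 3.1] proved that joint convexity over all positive definite $d\times d$ matrices is equivalent to matrix concavity of order $d$ of $1/f$. The dimension-free question on the same cone was raised by Hansen [9, Remark 4.6], who gave a sufficient condition, and Ando and Hiai [1, Thm. 3.1] proved its necessity. Brown [6] described the positive functions with matrix concave reciprocal on any interval. Matrix concavity of a fixed order was characterized by Kraus [12] and, in local form, by Heinävaara [10, 11]. For extensions to Schatten norms with power weights, see [15].

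In all these results the eigenvalues range independently over an interval. A trace constraint removes this freedom. At most one eigenvalue can exceed $1/2$, and direct sums of feasible matrices need not be feasible. The known necessary conditions therefore do not apply to the optimization problem posed in [3].

We obtain three results. First, in Section 3 we show that, with or without the constraint, joint convexity follows from convexity of one sublevel set. For $d\ge2$ this contains the theorem of [3]. We also construct non-differentiable $f$ for which the constrained penalty is convex. Second, in Section 4 we prove that the constrained penalty is convex in every dimension exactly when $1/f$ is matrix concave on $(0,1)$. Third, in Section 5 we show that the largest distance from matrix concavity of a normalized admissible $1/f$, on an interval $(x_0,y)$ with $0<x_0<y<1$, is
$$\exp\big(-(\Phi(y)+o(1))\sqrt d\,\big),\qquad \Phi(y):=2\int_y^1\sqrt{\frac1y-\frac1b}\;\frac{db}{\sqrt{1-b}}. \tag{1.1}$$
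Finally, Section 6 carries the characterization over from the penalty to the whole objective.

## 2 Modelling the Feasible Structures

In this section, we fix the notation and recall the learning problem. Let $\mathbf S^d$ be the real symmetric $d\times d$ matrices, $\mathbf S^d_{++}$ the positive definite ones, and $\mathbb N_n=\{1,\dots,n\}$. We assume $d\ge2$ throughout. The matrix $u(D)$ is obtained by applying the real function $u$ to the eigenvalues of $D$.

There are $T$ tasks, each with $m\geq 1$ inputs $x_{tj}\in\mathbb R^d$ and a parameter vector $w_t$, which is the $t$-th column of $W$. Given a positive function $f$ and $\gamma>0$, the method of [3] minimizes
$$\mathrm{Reg}(W,D)=\mathrm{Err}(W)+\gamma\sum_{t\in\mathbb N_T}\rho(w_t,D),\qquad \rho(w,D):=w^\top f(D)w, \tag{2.1}$$
over $W$ and over $D\in\mathbf S^d_{++}$ with $\operatorname{tr}D\le1$. Here $\mathrm{Err}$ is a real function of the predictions $w_t^\top x_{tj}$. Only the values of $f$ on $(0,1)$ enter this problem.

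We call $u$ *concave on* a convex set of matrices if $D\mapsto\xi^\top u(D)\xi$ is concave there for every vector $\xi$. If the set consists of all $D\in\mathbf S^d$ with spectrum in an interval $J$, then $u$ is *matrix concave of order $d$ on $J$*. If this holds for all $d$, then $u$ is *matrix concave on $J$*. The last notion is the usual operator concavity, because Hermitian matrices can be represented by real symmetric matrices of twice the size. For $0<\tau\le\infty$ we set
$$\mathcal D^d_\tau=\{D\in\mathbf S^d_{++}:\operatorname{tr}D<\tau\},\qquad \mathcal A_d=\{u:(0,1)\to\mathbb R\;:\;u\text{ is concave on }\mathcal D^d_1\}.$$
Members of $\mathcal A_d$ are concave as scalar functions, hence continuous. The affine map $D\mapsto D\oplus\frac12(1-\operatorname{tr}D)$ shows that $\mathcal A_{d+1}\subseteq\mathcal A_d$.

We smooth a continuous function $u$ on $(0,\tau)$ by forming
$$u_\varepsilon(x)=\int u(\sigma x)\varphi_\varepsilon(\sigma)\,d\sigma, \tag{2.2}$$
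where $\varphi_\varepsilon$ is a smooth probability density supported in $(1-\varepsilon,1)$ and $\varepsilon<1/2$. The functions $u_\varepsilon$ are smooth and converge to $u$ locally uniformly. They are concave on $\mathcal D^d_\tau$ whenever $u$ is.

Following [11], we encode divided differences $[z_0,\dots,z_n]_v$ by rational functions. Let $R$ be a real rational function with real poles and let $v$ be smooth near these poles. We define $L_v(R)=-\sum\operatorname{Res}(vR)$, where the sum is over the poles of $R$ and each residue is computed from the Taylor coefficients of $v$. For a polynomial $p$ this gives
$$L_v\Big(\frac{p(z)}{(z-z_0)\cdots(z-z_n)}\Big)=-[z_0,\dots,z_n]_{vp}, \tag{2.3}$$
with repeated nodes allowed. Suppose that $R(z)=O(z^{-3})$ at infinity. By the residue theorem, $L_v(R)=0$ for affine $v$, and $L_v(R)=R(t)$ for $v(x)=1/(x-t)$ if $t$ is not a pole.

## 3 Joint Convexity via a Single Sublevel Set

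In this section, the dimension is fixed. Let $\mathcal R^d_\tau$ be the set of functions
$$R(z)=\frac{r(z)^2}{z-\lambda_k},\qquad r(z)=\frac{q(z)}{\prod_{i\in\mathbb N_d}(z-\lambda_i)}, \tag{3.1}$$
where $q$ is a real polynomial of degree less than $d$, $k\in\mathbb N_d$, and the *nodes* $\lambda_i>0$ satisfy $\sum_i\lambda_i<\tau$. We begin with the criterion of Kraus [12], adapted to $\mathcal D^d_\tau$.

**Lemma 3.1.** *A smooth function $u$ on $(0,\tau)$ is concave on $\mathcal D^d_\tau$ if and only if $L_u(R)\ge0$ for all $R\in\mathcal R^d_\tau$.*

**Proof.** Let $D=\operatorname{Diag}(\lambda)$, $H\in\mathbf S^d$ and $\phi(t)=\xi^\top u(D+tH)\xi$. The formula for the second derivative of a matrix function [5, Sec. V.3] reads
$$\phi''(0)=2\sum_{i,j,l}[\lambda_i,\lambda_l,\lambda_j]_u\,\xi_iH_{il}\,\xi_jH_{jl}=-2\sum_lL_u\Big(\frac{r_l^2}{z-\lambda_l}\Big),\qquad r_l:=\sum_i\frac{\xi_iH_{il}}{z-\lambda_i}.$$
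By orthogonal invariance, this proves sufficiency.

For necessity we may assume, by continuity of divided differences, that the nodes in (3.1) are distinct. Then $r=\sum_i\alpha_i/(z-\lambda_i)$. For $\eta>0$ choose
$$\xi_k=\eta,\quad H_{kk}=\alpha_k/\eta,\qquad \xi_i=1,\quad H_{ik}=H_{ki}=\alpha_i\quad(i\ne k), \tag{3.2}$$
and let the other entries of $H$ vanish. Then $r_k=r$ and $r_l=\eta\alpha_l/(z-\lambda_k)$ for $l\neq k$. Hence
$$\phi''(0)=-2L_u(R)+O(\eta^2), \tag{3.3}$$
and we let $\eta\to0$. □

Along the directions (3.2) the first derivative of $\phi$ tends to zero with $\eta$. This lets us recover convexity from a sublevel set, with no regularity assumption and no loss of dimension.

**Theorem 3.2.** *Let $d\ge2$, $0<\tau\le\infty$, and let $f:(0,\tau)\to(0,\infty)$ be any function. The following are equivalent.*

*(a) $\rho$ is jointly convex on $\mathbb R^d\times\mathcal D^d_\tau$.*

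*(b) The set $\{(w,D)\in\mathbb R^d\times\mathcal D^d_\tau:\rho(w,D)\le1\}$ is convex.*

*(c) $u=1/f$ is concave on $\mathcal D^d_\tau$.*

**Proof.** The identity $\rho(w,D)=\max_\xi\{2\xi^\top w-\xi^\top u(D)\xi\}$ shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). For every $\xi$, the function
$$D\mapsto\sqrt{\xi^\top u(D)\xi}=\max\{\xi^\top w:\rho(w,D)\le1\}$$
is concave. Taking diagonal matrices, we see that $\sqrt u$ is concave on $(0,\tau)$, so $u$ is locally Lipschitz.

Fix $D=\operatorname{Diag}(\lambda)\in\mathcal D^d_\tau$ with distinct eigenvalues, $H\in\mathbf S^d$ and $\xi\ne0$. For $\sigma\in[\frac12,1]$ put $\phi_\sigma(t)=\xi^\top u(\sigma(D+tH))\xi$. For small $t$, all eigenvalues involved lie in a compact interval depending only on $D$. On this interval $u$ has a lower bound $c>0$ and a Lipschitz constant $M$. Let $\lambda_i(t)$ and $P_i(t)$ be the eigenvalues and eigenprojections of $D+tH$, which are continuous near $t=0$. We have
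$$\phi_\sigma(t)-\phi_\sigma(0)=\sum_{i,j}\big(u(\sigma\lambda_i(t))-u(\sigma\lambda_j)\big)\,\xi^\top P_i(t)P_j(0)\xi$$
and $(\lambda_i(t)-\lambda_j)P_i(t)P_j(0)=tP_i(t)HP_j(0)$. Therefore, uniformly in $\sigma$ as $t\to0$,
$$|\phi_\sigma(t)-\phi_\sigma(0)|\le M|t|(\kappa+o(1)),\qquad\kappa:=\sum_{i,j}|\xi_iH_{ij}\xi_j|.$$
Concavity of $\sqrt{\phi_\sigma}$ now yields
$$\phi_\sigma(t)+\phi_\sigma(-t)-2\phi_\sigma(0)\le\tfrac12\Big(\sqrt{\phi_\sigma(t)}-\sqrt{\phi_\sigma(-t)}\Big)^2\le\frac{M^2t^2(\kappa+o(1))^2}{2c\|\xi\|^2}.$$
We integrate against $\varphi_\varepsilon$, divide by $t^2$ and let $t\to0$, to obtain
$$\frac{d^2}{dt^2}\Big|_{t=0}\xi^\top u_\varepsilon(D+tH)\xi\le\frac{M^2\kappa^2}{2c\|\xi\|^2}.$$
For the choice (3.2) we have $\kappa=O(\eta)$ and, since $d\ge2$, $\|\xi\|\ge1$. By (3.3), $L_{u_\varepsilon}(R)\ge0$ for all $R\in\mathcal R^d_\tau$ with distinct nodes, and by continuity for all $R\in\mathcal R^d_\tau$. Thus $u_\varepsilon$ is concave on $\mathcal D^d_\tau$ by Lemma 3.1, and (c) follows as $\varepsilon\to0$. □

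For $\tau=\infty$, the equivalence of (a) and (c) is [3, Thm. 3.1]. The restriction $d\ge2$ is needed, as $f(x)=x^{-2}$ satisfies (b) but not (c) in dimension one. For $\tau=1$, joint convexity extends by continuity to $\operatorname{tr}D\le1$.

We next show that the constraint admits new penalties. From the formula $\sqrt x=\frac1\pi\int_0^\infty(\frac1t-\frac1{x+t})\sqrt t\,dt$ we get
$$L_{\sqrt{\cdot}}(R)=\frac1\pi\int_{-\infty}^0\sqrt{|t|}\,|R(t)|\,dt,\qquad R\in\mathcal R^d_1. \tag{3.4}$$

**Proposition 3.3.** *For every $d\ge2$ there is $\eta>0$ such that $u(x)=\sqrt x-\eta(x-\frac34)_+$ is positive on $(0,1)$ and belongs to $\mathcal A_d$.*

**Proof.** The function $-(x-\frac34)_+$ is a uniform limit of smooth concave functions $v$ which vanish on $(0,\frac23]$ and satisfy $|v|,|v'|\le1$. Take $R\in\mathcal R^d_1$ with largest node $\lambda_1$ and put $\|q\|^2=\int_{-2}^{-1}q^2$. By (3.4), $L_{\sqrt\cdot}(R)\ge c\|q\|^2$, where $c>0$ depends only on $d$.

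If $\lambda_1\le\frac23$, then $L_v(R)=0$. Otherwise the remaining nodes are below $\frac13$, and $R=g/(z-\lambda_1)^3$ with $g(\lambda_1)\ge0$. All norms on polynomials of degree less than $d$ are equivalent, so $|g'(\lambda_1)|+|g''(\lambda_1)|\le C\|q\|^2$ with $C$ depending only on $d$. As $v''\le0$, we have
$$L_v(R)=-\tfrac12(vg)''(\lambda_1)\ge-C\|q\|^2.$$
Take $\eta=\min\{1,c/C\}$, apply Lemma 3.1 to $\sqrt x+\eta v$, and pass to the limit. □

For $f=1/u$ and convex $\mathrm{Err}$, problem (2.1) is therefore convex. Yet $1/f$ is not matrix concave of order two on $(0,1)$, since such functions are twice continuously differentiable [11, Thm. 5.1].

## 4 Joint Convexity in Every Dimension

In this section, we show that examples of this kind disappear as $d$ grows. We place $d-1$ eigenvalues at a point $a$ of order $1/d$ and use the derivatives of $u$ at $a$ to predict its value at the remaining eigenvalue.

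### 4.1 Representing Measures

The use of moment problems in this subject goes back to Bendat and Sherman [4]. Here only finitely many moments are available at each point, so we also need to compare different points. Let $\mathcal P$ be the set of polynomials of degree at most $2d-4$ which are nonnegative on $\mathbb R$.

**Lemma 4.1.** *Let $u\in\mathcal A_d$ be smooth. For each $a\in(0,1/d)$, with $b=1-da$, there is a positive measure $\mu_a$ on $[-1/a,1/b]$ such that the following hold.*

*(i) The function*
$$U_a(a+h)=u(a)+u'(a)h-h^2\int\frac{d\mu_a(s)}{1-hs}$$
*is matrix concave on $(0,a+b)$. For $P\in\mathcal P$ and $0<h<b$,*
$$P(1/h)\,|u(a+h)-U_a(a+h)|\le\frac1{b-h}\int P\,d\mu_a.$$

*(ii) If $a<a'<1/d$ and $P\in\mathcal P$, then the polynomial $\widetilde P(s)=(1+(a'-a)s)^{2d-4}P\big(\frac s{1+(a'-a)s}\big)$ belongs to $\mathcal P$ and*
$$\int\widetilde P\,d\mu_{a'}\le(1-da')^{-2}\int P\,d\mu_a.$$

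*(iii) If $|u|\le1$ on $[\frac18,\frac78]$ and $a\le\frac14$, then $\mu_a(\mathbb R)\le6a^{-3}$.*

**Proof.** Put $s=1/(z-a)$ and $\ell_a(P)=L_u(s^3P(s))$, and note that $1/(z-a-h)=s/(1-hs)$. As $q$ ranges over the polynomials of degree less than $d$, so does $Q(s)=q(z)/(z-a)^{d-1}$. Consider the function
$$x\mapsto-[a,\dots,a,x]_{uq^2},$$
in which $a$ appears $2d-1$ times. By (2.3), its derivative is $L_u(R)$, where $R$ is given by (3.1) with nodes $a,\dots,a,x$ and $\lambda_k=a$. These nodes have sum less than one when $x<a+b$. By Lemma 3.1 the function is nondecreasing on $(0,a+b)$. Its divided difference at $a+h_1$ and $a+h_2$ is therefore nonnegative, that is,
$$\ell_a\Big(\frac{Q^2}{(1-h_1s)(1-h_2s)}\Big)\ge0,\qquad h_1,h_2\in(-a,b).$$
We apply this to $(1-h_2s)Q$ with $\deg Q\le d-2$. Since each member of $\mathcal P$ is a sum of squares, we obtain
$$\ell_a\Big(P\,\frac{1-h_2s}{1-h_1s}\Big)\ge0,\qquad P\in\mathcal P,\quad h_1\in(-a,b),\quad h_2\in[-a,b]. \tag{4.1}$$

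We use the truncated Hausdorff moment theorem [14, Ch. 10]. It states that a linear functional on the polynomials of degree at most $2n+1$, which is nonnegative on $(s-\alpha)Q^2$ and $(\beta-s)Q^2$ whenever $\deg Q\le n$, is integration against a positive measure on $[\alpha,\beta]$. By (4.1) with $h_1=0$ and $h_2\in\{-a,b\}$, there is a positive measure $\mu_a$ on $[-1/a,1/b]$ which represents $\ell_a$ on the polynomials of degree at most $2d-3$.

(i) For $s\ne0$ we have $h^2/(1-hs)=s^{-2}\big((1-hs)^{-1}-1-hs\big)$, and $1-hs>0$ for $h\in(-a,b)$. Matrix convexity of the inverse and of the square shows that $U_a$ is matrix concave.

By (2.3), $u(a+h)=u(a)+u'(a)h-h^2\ell_a(1/(1-hs))$. Since $(P(1/h)-P(s))/(1-hs)$ is a polynomial of degree less than $2d-3$, it follows that
$$P(1/h)\big(U_a(a+h)-u(a+h)\big)=h^2\Big[\ell_a\Big(\frac P{1-hs}\Big)-\int\frac{P\,d\mu_a}{1-hs}\Big].$$
Both terms in the bracket lie between $0$ and $\frac b{b-h}\int P\,d\mu_a$. For the integral this holds because $s\le1/b$. For the other term, use (4.1) with $h_1=h$ and $h_2\in\{0,b\}$, together with the identity
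$$h\,\frac{1-bs}{1-hs}=b-\frac{b-h}{1-hs}.$$
As $h^2b\le1$, the estimate follows.

(ii) The polynomial $p(z)=(z-a)^{2d-4}P(1/(z-a))$ belongs to $\mathcal P$, and so does $P_c(s)=s^{2d-4}p(c+1/s)$. Moreover $P_a=P$ and $P_{a'}=\widetilde P$. For $0<c<1/d$ let
$$\Lambda(c)=\ell_c(P_c)=L_u\big(p(z)(z-c)^{-(2d-1)}\big)\ge0.$$
Then
$$\Lambda'(c)=(2d-1)\,\ell_c(sP_c)=(2d-1)\int sP_c\,d\mu_c\le\frac{2d}{1-dc}\,\Lambda(c).$$
Hence $(1-dc)^2\Lambda(c)$ is nonincreasing, which gives the claim.

(iii) Let $M(c)=\ell_c(1)=-u''(c)/2\ge0$, so that $\ell_c(s)=M'(c)/3$. As $u\in\mathcal A_2$, inequality (4.1) in dimension two gives $\ell_c(1+cs)\ge0$ for $0<c<\frac12$. Thus $c^3M(c)$ is nondecreasing there. Averaging over $c\in[\frac14,\frac12)$, we find
$$a^3M(a)\le\tfrac14\big(u'(\tfrac14)-u'(\tfrac12)\big).$$
By concavity, $u'(\frac14)\le16$ and $u'(\frac12)\ge-\frac{16}3$. Since $\mu_a(\mathbb R)=M(a)$, the proof is complete. □

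### 4.2 Approximation by Matrix Concave Functions

A small $a$ gives a strong bound on the right end of the support of $\mu_a$. A larger $a$ allows polynomials which grow faster to the right of the support. We obtain both advantages by increasing $a$ in stages.

**Proposition 4.2.** *Let $0<x_0<y<1$ and $\varepsilon>0$. For all sufficiently large $d$ the following holds. If $u\in\mathcal A_d$ and $|u|\le1$ on $[\frac18,\frac78]$, then there is a matrix concave function $U$ on $(0,y)$ with*
$$\sup_{x_0<x<y}|u(x)-U(x)|\le e^{-(\Phi(y)-\varepsilon)\sqrt d}.$$

**Proof.** Choose $1=b_0>b_1>\dots>b_n>y$ and put $\theta_i=\sqrt{1-b_i}$, $g_0=0$ and
$$g_j(s)=4\sum_{i\in\mathbb N_j}(\theta_i-\theta_{i-1})\sqrt{(s-1/b_i)_+}\,.$$
The number $g_n(1/y)$ is a Riemann sum for $\Phi(y)$ in the variable $\theta=\sqrt{1-b}$. We can thus arrange that $g_n(1/y)>\Phi(y)-\varepsilon/2$. Constants $C$ below depend only on $x_0$, $y$ and this partition. By (2.2), followed by multiplication by a factor tending to one, it suffices to prove the bound $Cd^3e^{-\sqrt d\,g_n(1/y)}$ for smooth $u$.

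Let $a_j=\theta_j^2/d$, so that $\mu_j:=\mu_{a_j}$ is supported in $[-1/a_j,1/b_j]$. With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, define
$$P_j(s)=\prod_{i\in\mathbb N_j}\Big[1+\mathcal T_{k_{ij}}\Big(1+2\,\frac{s-1/b_i}{1/a_j+1/b_i}\Big)^2\Big],\qquad k_{ij}=\Big\lfloor(d-2)\frac{\theta_i-\theta_{i-1}}{\theta_j}\Big\rfloor.$$
Since $\sum_ik_{ij}\le d-2$, we have $P_j\in\mathcal P$.

Put $S=2/x_0$. On $[-1/a_j,1/b_i]$ the $i$-th factor lies in $[1,2]$. On $[1/b_i,S]$ we use $\mathcal T_k(1+2v)=\cosh(2k\operatorname{arsinh}\sqrt v)$, and the argument of $\cosh$ equals
$$2\sqrt d\,(\theta_i-\theta_{i-1})\sqrt{s-1/b_i}+O(d^{-1/2})$$
uniformly in $s$. Consequently
$$C^{-1}e^{\sqrt d\,g_j(s)}\le P_j(s)\le Ce^{\sqrt d\,g_j(s)},\qquad -1/a_j\le s\le S. \tag{4.2}$$

We claim that $I_j:=\int e^{\sqrt d\,g_j}d\mu_j\le Cd^3$. On the support of $\mu_j$ we have $g_j=g_{j-1}$, so the case $j=1$ is Lemma 4.1(iii). For the inductive step, form $\widetilde P_j$ with $a=a_j$ and $a'=a_{j+1}$. If $0\le s\le S$, then $s'=s/(1+(a'-a)s)$ lies in $[0,s]$ and $s-s'\le S^2/d$. The function $g_j$ is Hölder continuous with exponent $\frac12$, so (4.2) gives
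$$\widetilde P_j(s)\ge P_j(s')\ge C^{-1}e^{\sqrt d\,g_j(s)}.$$
For $s<0$ we have $g_j(s)=0$. By Lemma 4.1(ii), Lemma 4.1(iii) and (4.2),
$$I_{j+1}=\int e^{\sqrt d\,g_j}d\mu_{j+1}\le\int(1+C\widetilde P_j)\,d\mu_{j+1}\le Cd^3+CI_j.$$
The number of steps does not depend on $d$, so the claim follows.

Finally, let $x\in(x_0,y)$ and $h=x-a_n$. For large $d$ we have $1/y\le1/h\le S$. Lemma 4.1(i) with $P=P_n$, together with (4.2), yields $|u(x)-U_{a_n}(x)|\le Cd^3e^{-\sqrt d\,g_n(1/y)}$. □

### 4.3 The Characterization

We can now prove our main result.

**Theorem 4.3.** *A real function on $(0,1)$ belongs to $\mathcal A_d$ for infinitely many $d$ if and only if it is matrix concave on $(0,1)$. Moreover, for any $f:(0,1)\to(0,\infty)$ the following are equivalent.*

*(a) For every $d\ge2$, $\rho$ is jointly convex on $\mathbb R^d\times\{D\in\mathbf S^d_{++}:\operatorname{tr}D\le1\}$.*

*(b) For infinitely many $d$, the set $\{(w,D)\in\mathbb R^d\times\mathbf S^d_{++}:\operatorname{tr}D=1,\ \rho(w,D)\le1\}$ is convex.*

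*(c) $1/f$ is matrix concave on $(0,1)$.*

*(d) There are $c\ge0$ and a positive measure $\nu$ on $\mathbb R\setminus(0,1)$ with $\int(1+|t|)^{-1}d\nu(t)<\infty$ such that*
$$f(x)=c+\int\frac{d\nu(t)}{|x-t|}.$$

**Proof.** Let $u\in\mathcal A_d$ for infinitely many $d$. After scaling, $|u|\le1$ on $[\frac18,\frac78]$. As $\Phi>0$, Proposition 4.2 shows that $u$ is a uniform limit of matrix concave functions on each $(x_0,y)$ with $0<x_0<y<1$. Hence $u$ is matrix concave on each such interval, and so on $(0,1)$. The converse holds by definition.

Theorem 3.2 and continuity show that (c) implies (a), and (a) implies (b). Suppose that the set in (b) is convex in dimension $d+1$. Its preimage under the affine map
$$(w,D)\mapsto\big((w,0),\,D\oplus(1-\operatorname{tr}D)\big)$$
is the set in Theorem 3.2(b) with $\tau=1$. Thus $1/f\in\mathcal A_d$, and the first part shows that (b) implies (c). The equivalence of (c) and (d) is Brown's theorem [6, Thm. 3.2 and Remark 3.3(i)]. □

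Thus the spectral penalties which are convex on the feasible set in all dimensions are exactly the positive mixtures of $\|w\|^2$, of $w^\top(D-tI)^{-1}w$ with $t\le0$, and of $w^\top(tI-D)^{-1}w$ with $t\ge1$.

## 5 The Exact Rate

In this section, we show that the exponent in Proposition 4.2 cannot be improved. The construction superposes smoothed poles with exponentially small weights. Our choice of weights was suggested by the representation of an external field as an integral of Green functions, due to Buyarov and Rakhmanov [7]. The main estimate is of Bernstein–Walsh type, and we prove it directly.

Fix a smooth function $\chi$ which is positive on $(-1,1)$, vanishes elsewhere, and equals one near zero. For $\delta>0$ write $\chi_t(x)=\chi((x-t)/\delta)$.

**Lemma 5.1.** *Let $0<y<1$, $0<\varepsilon\le1$ and $B=1+\varepsilon$. For every sufficiently small $\delta>0$ there are functions $u_d$, bounded on $(0,1)$ uniformly in $d$, such that for all large $d$ both functions*
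$$u_d^\pm=u_d\pm e^{-\Phi(y/B)\sqrt d}\,\chi_y$$
*belong to $\mathcal A_d$.*

**Proof.** Take $\delta\le\min\{\varepsilon/8,y/4\}$ so small that $c_0:=\varepsilon\sqrt\delta/4-8\pi\delta/y^2>0$. Constants $C$ depend only on $y,\varepsilon,\delta$ and $\chi$. Put $N=\sqrt d$ and
$$\psi(t)=\Phi(t/B)=2\int_t^B\sqrt{\frac1t-\frac1b}\,\frac{db}{\sqrt{B-b}}\qquad(0<t<B),$$
with $\psi=0$ elsewhere. The function $v_t(x)=(1-\chi_t(x))/(x-t)$ is smooth and bounded uniformly in $t$. Define
$$u_d(x)=\sqrt x+\log(B-x)+\int_y^Be^{-N\psi(t)}v_t(x)\,dt.$$
These functions are uniformly bounded on $(0,1)$. We verify the criterion of Lemma 3.1.

*Reduction.* Let $R\in\mathcal R^d_1$ have largest node $\lambda_1$. The contribution of $\sqrt x$ to $L_{u_d}(R)$ is (3.4). That of the logarithm is $\int_B^\infty R(t)\,dt$, because $\log(B-x)=\log B+\int_B^\infty(\frac1{x-t}+\frac1t)\,dt$. For $t>\lambda_1+\delta$ we have $L_{v_t}(R)=R(t)\ge0$ and $L_{\chi_t}(R)=0$. This settles the case $\lambda_1+\delta<y$.

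Otherwise put $\beta=\lambda_1+4\delta\in(y,B)$ and
$$G=\frac1\pi\int_{-\infty}^0\sqrt{|t|}\,|R(t)|\,dt+\int_\beta^\infty e^{-N\psi(t)}R(t)\,dt.$$
We shall prove that
$$|L_{v_t}(R)|+|L_{\chi_t}(R)|\le CG\,e^{N(\psi(t)-c_0)},\qquad y\le t\le\lambda_1+\delta. \tag{5.1}$$
This gives $L_{u_d^\pm}(R)\ge G(1-Ce^{-c_0N})\ge0$ for large $d$, uniformly in $R$, as required.

*An estimate in a half-plane.* The map $\zeta=\sqrt{1/z-1/\beta}$ takes the plane slit along $(-\infty,0]$ and $[\beta,\infty)$ onto the half-plane $\operatorname{Re}\zeta>0$. Let $\zeta_i>0$ be the image of $\lambda_i$, and set
$$\Psi(s)=2\int_\beta^B\sqrt{s-1/b}\,\frac{db}{\sqrt{B-b}},\qquad\Gamma(\zeta)=\Psi(\zeta^2+1/\beta)-4\sqrt{B-\beta}\;\zeta.$$
In the half-plane we have $|\sqrt{\zeta^2+c}-\zeta|\le\sqrt c$ for $c\ge0$. Hence $\Gamma$ is bounded and holomorphic there, and it is continuous up to the boundary. At a boundary point corresponding to $z=t$, we have $\operatorname{Re}\Gamma=\psi(t)$. With $r$ as in (3.1), the function
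$$K(\zeta)=\frac{\zeta}{(1+\zeta)^5}\,r(z)^2\,e^{-N\Gamma(\zeta)}\prod_{i\in\mathbb N_d}\Big(\frac{\zeta-\zeta_i}{\zeta+\zeta_i}\Big)^2$$
is holomorphic in the half-plane, continuous on its closure, and $O(|\zeta|^{-4})$ at infinity.

The imaginary axis $\zeta=\mathrm i\eta$ covers the slits twice, with $|\eta\,d\eta|=|dt|/(2t^2)$. Therefore
$$\int_{\mathbb R}|K(\mathrm i\eta)|\,d\eta=\int_{\mathbb R\setminus[0,\beta]}\frac{|t-\lambda_k|}{t^2(1+1/\beta-1/t)^{5/2}}\,|R(t)|\,e^{-N\psi(t)}\,dt\le CG.$$
Indeed, the fraction is at most $1/y$ for $t>\beta$ and at most $\sqrt{|t|}$ for $t<0$. Cauchy's formula yields
$$|K(\zeta)|\le CG/\operatorname{Re}\zeta. \tag{5.2}$$

*An estimate near $t$.* Fix $t$ as in (5.1) and let $|z-t|\le2\delta$. The real diameter of this disc lies in $[y/2,\beta-\delta]$. It follows that $\operatorname{Re}(1/z)\ge1/(\beta-\delta)\ge1/\beta+\delta/4$, and so
$$\operatorname{Re}\zeta\ge\sqrt\delta/2,\qquad|\zeta|^2\le3/y. \tag{5.3}$$
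Call a node *large* if it exceeds $y/16$, and *small* otherwise. There are at most $16/y$ large nodes, and $\lambda_1$ is among them. Let $z_0,\dots,z_n$ be the large entries of the list $\lambda_1,\lambda_1,\dots,\lambda_d,\lambda_d,\lambda_k$. Then $\widetilde R(z)=R(z)\prod_j(z-z_j)$ is holomorphic on the disc.

For a large node,
$$|z-\lambda_i|\,\Big|\frac{\zeta+\zeta_i}{\zeta-\zeta_i}\Big|=|z|\lambda_i|\zeta+\zeta_i|^2\le C.$$
For a small node we have $|z-\lambda_i|\ge y/4$ and $\zeta_i\ge2|\zeta|$, so that
$$\log\Big|\frac{\zeta+\zeta_i}{\zeta-\zeta_i}\Big|=2\operatorname{Re}\operatorname{artanh}\frac\zeta{\zeta_i}\le2\sqrt{\lambda_i}\,\operatorname{Re}\zeta+C\lambda_i^{3/2}.$$
By the trace constraint and the Cauchy–Schwarz inequality, the sum of $\sqrt{\lambda_i}$ over the small nodes is at most $N\sqrt{1-\lambda_1}$. Also $\sum_i\lambda_i^{3/2}\le1$. With (5.2) and (5.3), these bounds give
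$$|\widetilde R(z)|\le CG\exp\Big(N\Big[\operatorname{Re}\Psi(1/z)-4\big(\sqrt{B-\beta}-\sqrt{1-\lambda_1}\big)\operatorname{Re}\zeta\Big]\Big).$$

We estimate the two terms in the exponent. For $\operatorname{Re}s>1/\beta$,
$$|\Psi'(s)|\le\int_\beta^B\frac{2\,db}{\sqrt{(b-\beta)(B-b)}}=2\pi.$$
Since $\Psi(1/t)\le\psi(t)$ and $|1/z-1/t|\le4\delta/y^2$, we get $\operatorname{Re}\Psi(1/z)\le\psi(t)+8\pi\delta/y^2$. Next, $B-\beta\ge1-\lambda_1+\varepsilon/2$, which implies $\sqrt{B-\beta}-\sqrt{1-\lambda_1}\ge\varepsilon/8$. By (5.3) and the definition of $c_0$,
$$|\widetilde R(z)|\le CG\,e^{N(\psi(t)-c_0)},\qquad|z-t|\le2\delta. \tag{5.4}$$

*Proof of (5.1).* The function $\chi_t$ vanishes near the small nodes, and $(x-t)v_t=1-\chi_t$. Hence
$$L_{\chi_t}(R)=-[z_0,\dots,z_n]_{\chi_t\widetilde R},\qquad L_{v_t}(R)=L_{1-\chi_t}\Big(\frac R{z-t}\Big)=[z_0,\dots,z_n,t]_{\chi_t\widetilde R},$$
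where $\chi_t\widetilde R$ is extended by zero outside $[t-\delta,t+\delta]$. A divided difference of order $j$ is bounded by the supremum of the $j$-th derivative. The orders here are at most $32/y+1$, so (5.1) follows from (5.4) and Cauchy's estimates. □

To state the rate, we define for $0<x_0<y<1$
$$E_d(x_0,y)=\sup_u\ \inf_U\ \sup_{x_0<x<y}|u(x)-U(x)|.$$
Here $U$ ranges over the matrix concave functions on $(x_0,y)$, and $u$ over the members of $\mathcal A_d$ with $0<u\le1$. By Theorem 3.2, the latter are the reciprocals of those $f\ge1$ whose penalty is jointly convex on the feasible set in dimension $d$.

**Theorem 5.2.** *For all $0<x_0<y<1$, with $\Phi$ as in (1.1),*
$$\lim_{d\to\infty}\frac{\log E_d(x_0,y)}{\sqrt d}=-\Phi(y).$$

**Proof.** The upper bound is Proposition 4.2. For the lower bound, apply Lemma 5.1 at a point $y_1\in(x_0,y)$, with $\delta$ so small that $c:=y_1-\delta>x_0$. Constants below do not depend on $d$.

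One affine change of values, with positive slope and independent of $d$, takes $u_d^\pm$ into $(0,1]$. Note that $E_d\le1$. For any $E\in(E_d,2]$ there are thus matrix concave functions $U^\pm$ with $|U^\pm-u_d^\pm|\le CE$ on $(x_0,y)$. In particular, $|U^\pm|\le C$.

Choose $\varrho>0$ with $[c-2\varrho,c+2\varrho]\subset(x_0,y)$. By the representation theorem for matrix concave functions (see [4] or [5, Sec. V.4]), each $U=U^\pm$ has the form
$$U(c+h)=U(c)+U'(c)h-h^2\int\frac{d\mu(s)}{1-hs},\qquad|h|<2\varrho,$$
where $\mu$ is a positive measure on $|s|\le1/(2\varrho)$. Concavity gives $|U'(c)|\le C$, and
$$2\varrho^2\mu(\mathbb R)\le2U(c)-U(c+\varrho)-U(c-\varrho)\le C.$$
Hence $\Delta=U^+-U^-$ extends holomorphically to the disc $|z-c|\le\varrho$, with $|\Delta|\le C$.

On the radius $[c-\varrho,c]$ we have $\chi_{y_1}=0$ and so $|\Delta|\le CE$. Let $\omega(x)$ be the harmonic measure of this radius at $x$, in the disc slit along it. The two-constants theorem [13, Sec. 4.3] gives $|\Delta(x)|\le CE^{\omega(x)}$. For fixed $x>c$ close to $c$, we conclude that
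$$0<2\chi_{y_1}(x)\,e^{-\Phi(y_1/B)\sqrt d}\le|\Delta(x)|+CE\le CE^{\omega(x)}.$$
Letting $E\downarrow E_d$, we find $\liminf_d d^{-1/2}\log E_d\ge-\Phi(y_1/B)/\omega(x)$. The slit disc is simply connected, so its boundary points are regular and $\omega(x)\to1$ as $x\downarrow c$. It remains to let $B\downarrow1$ and $y_1\uparrow y$, using the continuity of $\Phi$. □

The exponent does not depend on $x_0$. It behaves like $4/\sqrt y$ as $y\to0$, and like $\pi(1-y)$ as $y\to1$, where little trace is left for the other eigenvalues.

## 6 Relation to the Learning Problem

In this section, we return to the objective (2.1). One might hope that a strongly curved error term could compensate for a nonconvex penalty. When the number of features exceeds the number of examples per task by an unbounded amount, it cannot even make all sublevel sets convex.

**Proposition 6.1.** *Fix $f:(0,1)\to(0,\infty)$ and consider any sequence of instances of (2.1) with $d-m\to\infty$. If $\mathrm{Reg}$ has convex sublevel sets on the feasible set in each instance, then $1/f$ is matrix concave on $(0,1)$. Conversely, for such $f$ every instance with convex $\mathrm{Err}$ is a convex problem.*

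**Proof.** Let $n=d-m\ge2$. Choose orthonormal coordinates in which the inputs of the first task have their first $n$ coordinates equal to zero. For $(w,D')\in\mathbb R^n\times\mathcal D^n_1$, set
$$w_1=(w,0),\qquad w_t=0\quad(t>1),\qquad D=D'\oplus\frac{1-\operatorname{tr}D'}m\,I_m.$$
This is an affine map into the feasible set. All predictions vanish on its image, so there $\mathrm{Reg}=\mathrm{Err}(0)+\gamma\rho(w,D')$. Applying Theorem 3.2 to the level $\mathrm{Err}(0)+\gamma$, we get $1/f\in\mathcal A_n$. Both assertions now follow from Theorem 4.3. □

The same characterization holds for other constraints. Suppose that, in each dimension, the feasible matrices form a convex set which contains the positive definite matrices of trace one and consists of matrices with spectrum in $(0,1)$. Joint convexity of $\rho$ in all dimensions then implies condition (b) of Theorem 4.3. Conversely, it follows from condition (c) by the first identity in the proof of Theorem 3.2.

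## 7 Conclusion

We have characterized the spectral penalties which are convex on the feasible set of multi-task structure learning. In a fixed dimension, convexity is decided by a single sublevel set, and the trace constraint admits functions which are not differentiable. Across all dimensions, only mixtures of a ridge penalty and of resolvent penalties remain, and (1.1) gives the exact exponential rate at which matrix concavity emerges. We have not determined the subexponential factor in this rate. It would also be interesting to find the corresponding characterization for penalties which learn a feature matrix and a task matrix at the same time.
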